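Claude

*Autonomous unpublished manuscript*

Research Article

# Convex Exact Barrier Functions That Newton's Method Minimizes in Polynomially Many Steps

For minimizing a linear function over a convex set with a $\nu$-self-concordant barrier, we construct two exact barrier functions in which the barrier weight is a variable. Both are jointly convex, and neither contains multipliers, the optimal value, or the required accuracy $\delta$. The first has two additional variables. If the penalty parameter $\sigma$ is large and the initial point is near the analytic center, Newton's method with unit steps minimizes it in $O(\sqrt\nu\ln(\sigma/\delta))$ iterations, the bound of path-following methods. A third variable removes the need for an interior point in conic programs that have a solution and a Lagrange multiplier. The second function has one additional variable. Under a weaker condition on the initial point, Newton's method with backtracking minimizes it in $O(\nu\ln^{11/4}(\nu\sigma/\delta))$ iterations. We also give linear programs on which the continuous Newton trajectory of the first function cannot approach the optimal value without being exponentially long.

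## 1. Introduction

Barrier and penalty methods replace a constrained problem by unconstrained ones. The logarithmic barrier and the quadratic penalty [1] are smooth, but they lead to a sequence of problems in which a parameter is driven to zero. Exact penalty functions are meant to replace this sequence by a single problem. The $l_1$ function [2] does so at the price of nonsmoothness, and Fletcher's function [3, 4] at the price of containing derivatives of the data.

Huyer and Neumaier [5] proposed making the parameter a variable, and Liu and Zhao [6] carried this idea over to barrier functions. For constraints $g_j(x)\le0$ they consider

$$f(x)-\varepsilon\sum_{j=1}^m\ln(\varepsilon-g_j(x))+\sigma\varepsilon. \tag{1}$$

Such a function is called *simple* if it uses the values of the objective and the constraints, but no derivatives or multipliers. It is *exact* if its local minimizers have the form $(x^*,0)$, where $x^*$ is a local solution. The paper [6] ends by suggesting that an interior method be applied to (1).

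Later work, notably that of Dolgopolik [7, 8], gives conditions for the exactness of functions with an additional variable. These results describe the minimizers, but do not say whether a standard method finds them efficiently. Function (1) is nonconvex even for linear data, and the desired minimizers lie where it is not smooth. We know of no polynomial iteration bound for Newton's method on a simple exact function, even in linear programming.

Path-following methods [9, 10] need $O(\sqrt\nu\ln(1/\delta))$ Newton steps, but an external rule changes the function after each step. The closest earlier result on a single function concerns the multiplicative barrier of Iri and Imai [11], a convex form of Karmarkar's potential [12]. Iri [13] proved that their Newton method is polynomial. However, their function contains the optimal value, which is usually supplied by adjoining the dual problem. Nesterov's recent method [14] also minimizes a single function, in primal and dual variables.

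In this paper we show that a simple exact barrier function can do the whole work of a path-following method. For linear or convex quadratic constraints our main function is, up to positive coefficients,

$$f(x)+\frac{\varepsilon^2}{\left(\prod_j(-g_j(x))\right)^{1/m}}+\frac{\tau^{2N+1}}{\varepsilon^N},$$

with $N$ proportional to $m$. The last term makes the unmodified Newton iteration reduce $\varepsilon$ by a factor $1-\Theta(1/\sqrt m)$ at every step. Section 2 proves this from a nearly central initial point, and Section 3 treats conic programs with no known feasible point. Section 4 shows that one additional variable suffices for a weaker polynomial bound. Section 5 shows that the main result depends on the discrete steps: it fails for the continuous Newton trajectory.

Our best bound matches the path-following bound and does not improve it. All counts assume exact real arithmetic, and the constants are not optimized.

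## 2. A Simple Exact Barrier Function for Convex Optimization Problems

We consider the problem

$$(P)\qquad \min\ f(x)=c^Tx\quad\text{s.t. } x\in\overline Q,$$

where $c\ne0$ and $Q\subset\mathbb R^n$ is open and convex. We assume that $(P)$ has a solution $x^*$, with value $f^*$. Let $B$ be a $\nu$-self-concordant barrier for $Q$ with positive definite Hessian, where $\nu\ge1$. For linear or convex quadratic constraints one can take $B=-\sum_j\ln(-g_j)$ and $\nu=m$.

Write $g=\nabla B(x)$, $H=\nabla^2B(x)$, and $\|h\|_x=(h^THh)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following facts [15, Sections 4.1 and 4.2]:

$$\|g\|_x^*\le\sqrt\nu,\qquad g^T(z-x)\le\nu\ \ (z\in\overline Q),\qquad (\nabla B(z)-g)^T(z-x)\ge\|z-x\|_x-1\ \ (z\in Q). \tag{2}$$

If $s=\|h\|_x<1$, then $x+h\in Q$ and

$$(1-s)\|\cdot\|_x\le\|\cdot\|_{x+h}\le(1-s)^{-1}\|\cdot\|_x. \tag{3}$$

For $s\le1/10$, integration gives

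$$0\le B(x+h)-B(x)-g^Th\le s^2,\qquad \|\nabla B(x+h)-g-Hh\|_x^*\le\frac{s^2}{1-s}. \tag{4}$$

Put $G(x)=g^T(x-x^*)$. At $z=(x+x^*)/2$ we have $\nabla B(z)^T(z-x)=\nabla B(z)^T(x^*-z)\le\nu$. Hence (2) yields

$$G(x)\ge-\nu,\qquad \|x-x^*\|_x\le G(x)+4\nu. \tag{5}$$

Fix $x^0\in Q$, $N\ge10^6\nu$, and $\sigma>0$, and put

$$\kappa=N^{-1/2},\qquad \theta=\sqrt\nu\,\kappa,\qquad \psi=\sigma\varepsilon^2e^{(B(x)-B(x^0))/\nu},\qquad W=2\kappa\sigma\frac{\tau^{2N+1}}{\varepsilon^N}.$$

Thus $\kappa\le\theta\le10^{-3}$. The new barrier function is

$$p_\sigma(x,\varepsilon,\tau)=\begin{cases}f(x),&\text{if }\varepsilon=\tau=0,\ x\in\overline Q,\\ f(x)+\psi+W,&\text{if }\varepsilon>0,\ \tau\ge0,\ x\in Q,\\ +\infty,&\text{otherwise.}\end{cases} \tag{6}$$

We first compute its derivatives on $\Omega=Q\times(0,\infty)^2$. Write a direction as $d=(h,\varepsilon\alpha,\tau\beta)$, and let $\eta=2\alpha+g^Th/\nu$ and $\xi=(2N+1)\beta-N\alpha$. Then

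$$\begin{aligned}Dp_\sigma[d]&=c^Th+\psi\eta+W\xi,\\ D^2p_\sigma[d,d]&=\psi\left(\eta^2-2\alpha^2+\|h\|_x^2/\nu\right)+W\left(\xi^2-(2N+1)\beta^2+N\alpha^2\right).\end{aligned} \tag{7}$$

**Theorem 1.** *The function $p_\sigma$ is closed and convex, and its Hessian is positive definite on $\Omega$. Its local minimizers are precisely the points $(x,0,0)$ for which $x$ solves $(P)$.*

*Proof.* Let $b=g^Th/\nu$. By (2), $\|h\|_x^2/\nu\ge b^2$, so the first bracket in (7) is at least $2(b+\alpha)^2$. It is positive if $\alpha=0$ and $h\ne0$. The second bracket is a quadratic form in $(\alpha,\beta)$ with positive diagonal and determinant $(2N+1)N^2$. Hence the Hessian is positive definite.

The function $\psi$ tends to infinity when $x$ approaches $\partial Q$ and $\varepsilon$ has a positive limit. The function $W$ tends to infinity when $\varepsilon\to0$ and $\tau$ has a positive limit. Each $(x,0,0)$ with $x\in\overline Q$ is a limit of points of $\Omega$ along which $\psi+W\to0$. Thus $p_\sigma$ is the lower semicontinuous hull of its restriction to $\Omega$, and is closed and convex.

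Its local minimizers are therefore global. Finally, $p_\sigma\ge f^*$, and $\psi>0$ whenever $\varepsilon>0$. □

We now apply Newton's method with unit steps to $z=(x,\varepsilon,\tau)$:

$$z^0=(x^0,1,1),\qquad z^{k+1}=z^k+d^k,\qquad d^k=-\nabla^2p_\sigma(z^k)^{-1}\nabla p_\sigma(z^k). \tag{8}$$

**Theorem 2.** *Suppose that $\|\nabla B(x^0)\|_{x^0}^*\le\theta/2$ and $\sigma\ge N(f(x^0)-f^*)$. Then all iterates (8) lie in $\Omega$, and*

$$0\le f(x^k)-f^*\le p_\sigma(z^k)-f^*\le3\sigma\exp\left(-\frac{2k}{5\sqrt N}\right). \tag{9}$$

*Moreover, $p_\sigma(z^{k+1})\le p_\sigma(z^k)+\frac12Dp_\sigma(z^k)[d^k]$. Thus every Armijo test with constant at most $1/2$ accepts every unit step.*

*Proof.* Put $\mu=\psi/\nu$, $r=c/\mu+g$, and $\rho=2\kappa\psi/W$. We show by induction that

$$\|r\|_x^*\le\theta,\qquad \tfrac12\le\rho\le\tfrac54. \tag{10}$$

Initially $\rho=1$. Since the unit ball of $\|\cdot\|_{x^0}$ about $x^0$ lies in $\overline Q$, we have $\|c\|_{x^0}^*\le f(x^0)-f^*$. Hence $\|r\|_{x^0}^*\le\theta^2+\theta/2\le\theta$.

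Assume (10), and mark quantities at the next iterate by $+$. By (7), the Newton equations are

$$Hh=-r-\eta g,\qquad \xi=\beta-1,\qquad 2\psi(1+\eta-\alpha)+NW(\alpha-\beta)=0. \tag{11}$$

The last two are equivalent to

$$\beta=\frac{\alpha-\kappa^2}{2},\qquad \alpha+\kappa^2=-2\kappa\rho(1+\eta-\alpha). \tag{12}$$

*Size of the step.* Multiplying the first equation of (11) by $g^TH^{-1}/\nu$ gives

$$\eta=\frac{2\alpha-g^TH^{-1}r/\nu}{1+(\|g\|_x^*)^2/\nu}.$$

The denominator lies in $[1,2]$, and $|g^TH^{-1}r|/\nu\le\kappa$. Therefore $|\eta-\alpha|\le|\alpha|+\kappa$. Now (12) gives first $|\alpha|\le3\kappa$, and then

$$|\alpha+2\kappa\rho|\le11\kappa^2,\qquad |\beta+\kappa\rho|\le6\kappa^2,\qquad |N\beta^2-\rho^2|\le16\kappa. \tag{13}$$

In particular, $\alpha\le-0.98\kappa$, so $-7\kappa\le\eta\le-0.48\kappa$. By (11), $\|h\|_x\le8\theta$. The next iterate therefore lies in $\Omega$.

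*The barrier term.* Let $q=\psi_+/\psi$. We have $\ln q=2\ln(1+\alpha)+(B(x+h)-B(x))/\nu$, so (4) gives $|\ln q-\eta|\le64\kappa^2$. Consequently,

$$-7.1\kappa\le\ln q\le-0.4\kappa,\qquad |q-1-\eta|\le90\kappa^2. \tag{14}$$

Write $g_+=g+Hh+e$, where $\|e\|_x^*\le65\theta^2$ by (4). From (11),

$$qr_+=c/\mu+qg_+=(q-1-\eta)g+(q-1)Hh+qe.$$

Thus $q\|r_+\|_x^*\le(90+64+65)\theta^2$. By (3), $\|r_+\|_{x_+}^*\le230\theta^2\le\theta$.

*The term $W$.* By (12), $(1+\beta)^2=1+\alpha+\beta^2-\kappa^2$, and hence

$$\frac{W_+}{W}=(1+\beta)\left(1+\frac{\beta^2-\kappa^2}{1+\alpha}\right)^N.$$

Using (13), we obtain

$$\left|\ln(W_+/W)-(\rho^2-1)\right|\le22\kappa. \tag{15}$$

Together with (14), this gives

$$\rho_+=\rho\exp(1-\rho^2+\omega),\qquad |\omega|\le30\kappa\le0.03.$$

The function $\rho e^{1-\rho^2}$ increases up to $\rho=1/\sqrt2$ and then decreases. It maps $[1/2,5/4]$ into $[0.71,1.17]$. Hence $\rho_+\in[0.68,1.21]$, and the induction is complete.

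*The error.* By (5) and (10),

$$f(x)-f^*=\mu\left(r^T(x-x^*)-G\right)\le\mu\left(4\nu\theta-(1-\theta)G\right)\le(1+3\theta)\psi.$$

Also $W\le4\kappa\psi$. Thus $p_\sigma-f^*\le3\psi$, and (14) proves (9).

*The Armijo inequality.* By (11), (14), and (15),

$$p_\sigma(z+d)-p_\sigma(z)-Dp_\sigma[d]=\psi(q-1-\eta)+W_+-\beta W\le W\left(1.03e^{\rho^2-1}+0.06\right).$$

Keeping only the second bracket in (7) gives

$$-Dp_\sigma[d]=D^2p_\sigma[d,d]\ge W(1+2\beta+2N\beta^2+\kappa^2)\ge W(0.96+2\rho^2).$$

It remains to note that $1.03e^{s-1}+0.06\le0.48+s$ on $[1/4,25/16]$. This holds at both endpoints, and hence throughout by convexity. □

With $N=10^6\nu$, Theorems 1 and 2 give a convex exact barrier function that is minimized in $O(\sqrt\nu\ln(\sigma/\delta))$ Newton steps. The estimate of $r_+$ is the usual one for short-step path following [9, 10]. The new ingredient is the recursion for $\rho$. If $\varepsilon$ falls too quickly, $W$ grows and shortens the next step. If it falls too slowly, $W$ shrinks.

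## 3. A Simple Exact Barrier-Penalty Function for Conic Optimization Problems

We next remove the need for an interior point by enlarging the feasible region, as in (1). Consider

$$\min\ c^Tx\quad\text{s.t. } s(x):=b-Ax\in\mathcal K. \tag{16}$$

Here $A$ is injective, and $\mathcal K$ is a closed pointed convex cone with an interior point $e$ and a $\vartheta$-self-concordant barrier $F$. This includes linear, second-order cone, and semidefinite programs.

Assume that (16) has a solution $x^*$, with value $f^*$, and a multiplier $\lambda^*$ in the dual cone such that $A^T\lambda^*+c=0$ and $\lambda^{*T}s(x^*)=0$. Strict feasibility is not required. Let $R$ be so large that

$$R\ge1+e^T\lambda^*,\qquad Re\pm Ax^*\in\operatorname{int}\mathcal K. \tag{17}$$

We use the classical big-$M$ construction. For $u=(x,\zeta)$ and $u^0=(0,R)$, put

$$\begin{aligned}f(u)&=c^Tx+R\zeta,\qquad B_1(u)=F(s(x)+\zeta e)-\ln\zeta,\\ B(u)&=B_1(u)-\ln\left(1+\nabla B_1(u^0)^T(u-u^0)\right).\end{aligned} \tag{18}$$

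The point $u^0$ is in the domain because $b+Re=s(x^*)+(Re+Ax^*)$. The function $B$ is a self-concordant barrier for its domain $Q$, with $\nu=\vartheta+2$. It depends on $x$ only through the constraint values $s(x)$.

**Theorem 3.** *Assume (17), and form (6) from the data (18), with initial point $u^0$, $N=10^6\nu$, and $\sigma=2NR^2$. Then the following hold.*

(1) *Every local minimizer of this convex function has the form $(x,0,0,0)$, where $x$ solves (16). Every solution satisfying (17) gives such a minimizer.*

(2) *Newton's method with unit steps, started at $(0,R,1,1)$, satisfies*

$$c^Tx^k\le f^*+\delta,\qquad s(x^k)+\delta e\in\mathcal K\qquad\text{for all }k\ge\tfrac52\sqrt N\ln(6NR^2/\delta).$$

*Proof.* On $\overline Q$ we have

$$f(u)-f^*=\lambda^{*T}(s(x)+\zeta e)+(R-e^T\lambda^*)\zeta\ge\zeta. \tag{19}$$

Applying the second inequality of (2) along rays shows that $-\nabla F$ belongs to the dual cone. Hence $u^*=(x^*,0)$ satisfies

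$$\nabla B_1(u^0)^T(u^*-u^0)=1-\nabla F(b+Re)^T(Re+Ax^*)\ge1. \tag{20}$$

Thus $u^*\in\overline Q$, and the first assertion follows from (19) and Theorem 1.

By construction, $\nabla B(u^0)=0$. Also $f(u^0)-f^*=R^2+\lambda^{*T}Ax^*\le2R^2$. Theorem 2 gives $f(u^k)-f^*\le\delta$ for the stated $k$, and (19) gives $\zeta_k\le\delta$. □

Theorem 3 requires only a sufficiently large $R$, which enters the iteration count logarithmically. If the solution set is bounded, (17) holds for all solutions once $R$ is large, so the two problems have exactly the same solutions.

## 4. A Simple Exact Barrier Function with One Additional Variable

We return to $(P)$ and allow only one additional variable, as in [5, 6]. The set $Q$ may be unbounded, and the central path need not exist. Fix $x^0\in Q$, $\sigma>0$, and parameters

$$K\ge2000\max\{\nu,G(x^0)\},\qquad M\ge K. \tag{21}$$

Let $\chi(y)=\exp(10y-20y^{-1/2})$ for $y>0$, and $\chi(y)=0$ otherwise. Put

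$$V=B(x)-B(x^0)+K(1-\varepsilon^{-5}),\qquad y=1+MV,$$

$$\widetilde p_\sigma(x,\varepsilon)=\begin{cases}f(x),&\text{if }\varepsilon=0,\ x\in\overline Q,\\ f(x)+\sigma\chi(y),&\text{if }0<\varepsilon\le2,\ x\in Q,\\ +\infty,&\text{otherwise.}\end{cases} \tag{22}$$

The following notation is local to this section. The letter $C$ denotes absolute constants, as do the constants implied by $O(\cdot)$. For $y>0$, let

$$\mu=\sigma M\chi'(y),\qquad a=M\frac{\chi''(y)}{\chi'(y)},\qquad w=\frac{\varepsilon^6}{5K},\qquad \gamma=\frac{6\varepsilon^5}{5K}.$$

We have $(\ln\chi)'=10(1+y^{-3/2})$ and $-0.15((\ln\chi)')^2\le(\ln\chi)''\le0$. It follows that

$$8(1+y^{-3/2})\le a/M\le10(1+y^{-3/2}),\qquad a\ge8M/y,\qquad \sigma\chi(y)\le\mu/a. \tag{23}$$

For a direction $d=(h,wv)$, put $\eta=g^Th+v$ and $|d|^2=\|h\|_x^2+a\eta^2$. Then

$$D\widetilde p_\sigma[d]=c^Th+\mu\eta,\qquad D^2\widetilde p_\sigma[d,d]=\mu(|d|^2-\gamma v^2). \tag{24}$$

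Since $|v|\le2\sqrt\nu|d|$ and $4\gamma\nu\le1/12$, we have $\gamma v^2\le|d|^2/12$. The Hessian is therefore positive definite for $y>0$, and it vanishes for $y\le0$.

Start at $z^0=(x^0,1)$, and set $z^{k+1}=z^k+t_kd^k$. Here $d^k$ is the Newton direction, and $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying

$$\widetilde p_\sigma(z^k+td^k)\le\widetilde p_\sigma(z^k)+\tfrac14tD\widetilde p_\sigma(z^k)[d^k]. \tag{25}$$

**Theorem 4.** *Assume (21). Then $\widetilde p_\sigma$ is closed and convex, and its local minimizers are precisely the points $(x,0)$ for which $x$ solves $(P)$.*

*There are absolute constants $C_0,C$ with the following property. If $M\ge C_0K$, $\sigma\ge f(x^0)-f^*$, and $0<\delta\le\sigma$, the iteration is well defined and reaches $\widetilde p_\sigma(z^k)\le f^*+\delta$ within*

$$C\sqrt{KM}\,\ln^{11/4}(M\sigma/\delta)$$

*steps. Each of these steps needs at most $C\ln(M\sigma/\delta)$ trials of (25).*

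*Proof.* Closedness and convexity follow as in Theorem 1. Since $c\ne0$, every solution of $(P)$ lies on $\partial Q$, where (22) is finite only for $\varepsilon=0$. This proves exactness.

In Steps 1 and 2, let $M$ be large, and consider a point with $0<\varepsilon\le3/2$, $y>0$, and $\widetilde p_\sigma\le f^*+2\sigma$. The last inequality implies $y<2$. The Newton equations are

$$a\eta=\gamma v-1,\qquad Hh=-c/\mu-\gamma vg. \tag{26}$$

*Step 1: the accepted step.* For $0<t\le1$, put $\theta=t|d|$ and $r=\gamma tv/6$, so that the trial value of $\varepsilon$ is $\varepsilon(1+r)$. We have $|r|\le\theta/(144\sqrt\nu)$.

If $\theta\le4M^{-1/2}\le1/10$, the trial segment lies in $Q\times(0,2)$. Along it, (3) gives

$$V''\ge\tfrac45\|h\|_x^2-\tfrac1{10}|d|^2,\qquad |V''|\le2|d|^2.$$

By (26), $|at\eta|\le t+\theta\le2$. Integrating twice, we find

$$V(t)-V(0)\ge t\eta-\tfrac25at^2\eta^2+\tfrac7{20}\theta^2\ge\frac{\theta^2}{4}-\frac{2(t+\theta)}{a}. \tag{27}$$

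By (23), this implies $y(t)\ge y/2+M\theta^2/4$. At $\theta=4M^{-1/2}$ the function value would exceed $f^*+2\sigma$. By convexity, that step and all longer ones are rejected.

Next, (26) gives $1\le2\sqrt a\,|d|$. If $\theta\le1/(200\sqrt a)$, then $t\le1/100$. Along such a segment, $|V'|\le2|d|/\sqrt a$, so $y$ changes by at most $M/(100a)\le y/800$. By (23) and $d\ln\mu/dy=a/M$, neither $a$ nor $\mu$ grows by more than a factor of two. The second derivative of $\widetilde p_\sigma$ along the segment is thus at most $20\mu|d|^2$. Since $-D\widetilde p_\sigma[d]\ge\frac{11}{12}\mu|d|^2$, inequality (25) holds. The accepted step consequently satisfies

$$\frac1{400\sqrt a}\le\theta\le\frac4{\sqrt M},\qquad y_+\ge y/2. \tag{28}$$

*Step 2: a Lyapunov function.* Let $E=\varepsilon+wG(x)$. Since $\nu w\le\varepsilon/288$, (5) gives

$$E\ge0.99\,\varepsilon,\qquad E\ge w\max\{1,|G|,\|x-x^*\|_x\}. \tag{29}$$

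By (4) and (26),

$$G_+=(1-6r)G+tg^Th-\frac t\mu(f(x)-f^*)+O\left(\theta^2(1+\|x-x^*\|_x)\right).$$

Also $w_+=(1+r)^6w\ge w/2$, $\varepsilon_+=\varepsilon+twv$, and $(1+r)^6(1-6r)=1+O(\theta^2)$. By (28), $|t\eta|\le\theta/\sqrt a=O(\theta^2)$. Hence

$$twv+w_+tg^Th=wt\eta+(w_+-w)tg^Th=O(w\theta^2).$$

Finally, $t\sigma\chi(y)/\mu\le1/a=O(\theta^2)$. Combining these estimates with (29), we obtain an absolute constant $C_1$ such that

$$E_+\le(1+C_1\theta^2)E-\frac{wt}{2\mu}(\widetilde p_\sigma-f^*). \tag{30}$$

*Step 3: the accumulated error.* Put $\Delta_j=(\widetilde p_\sigma(z^j)-f^*)/\sigma\le2$ and $L_j=\ln(6/\Delta_j)$. The numbers $L_j$ increase and exceed $1$. We prove by induction that

$$0<\varepsilon_k\le3/2,\qquad y_k>0,\qquad \sum_{j<k}\theta_j^2\le\frac1{10C_1}. \tag{31}$$

This holds for $k=0$. Suppose that it holds up to $k$. For large $M$, (28) gives $\sum_{j\le k}\theta_j^2\le1/(5C_1)$. Since $E_0\le1.0001$ by (21), inequality (30) gives $E_j\le1.23$ for $j\le k+1$. Thus $\varepsilon_{k+1}\le3/2$ by (29), while $y_{k+1}>0$ by (28). Summing (30), and using (25), we get

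$$\sum_{j\le k}\frac{w_jt_j\sigma\Delta_j}{\mu_j}\le4,\qquad \sigma(\Delta_j-\Delta_{j+1})\ge\frac{\mu_j\theta_j^2}{5t_j}. \tag{32}$$

The Cauchy–Schwarz inequality now yields

$$\Big(\sum_{j\le k}\sqrt{w_j}\,\theta_j\Big)^2\le20\sum_{j\le k}\frac{\Delta_j-\Delta_{j+1}}{\Delta_j}\le20\Big(1+\ln\frac{\Delta_0}{\Delta_k}\Big)\le20L_k.$$

Let $S=2+K^{-1/2}\sum_{j\le k}\theta_j$. By (2) and (4), $B(x^{j+1})-B(x^j)\le\sqrt K\theta_j$. Since $y_j>0$, the definition of $V$ gives $\varepsilon_j^{-5}\le S$, and hence $w_j\ge S^{-6/5}/(5K)$, for $j\le k$. Therefore $(S-2)^2\le100L_kS^{6/5}$, so $S\le CL_k^{5/4}$. We have proved

$$\sum_{j\le k}\theta_j\le C\sqrt K\,L_k^{5/4},\qquad 1/w_k\le CKL_k^{3/2}. \tag{33}$$

The same bounds hold at every earlier index.

The inequalities $\chi(y_j)\le\Delta_j$ and $y_j<2$ give $L_j\le Cy_j^{-1/2}$. Thus $a_j\ge ML_j^3/C$. Use (28), group the indices according to $2^i\le L_j<2^{i+1}$, and apply (33) to each group. This gives

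$$\sum_{j\le k}\frac1{a_j}\le\frac C{\sqrt M}\sum_{j\le k}\theta_jL_j^{-3/2}\le C\sqrt{\frac KM}\sum_{i\ge0}2^{-i/4}.$$

Now sum (27). Since $V_0=0$ and $V_{k+1}\le1/M$, we obtain

$$\sum_{j\le k}\theta_j^2\le4/M+C\sqrt{K/M}.$$

The constant $C$ does not depend on $C_0$. A sufficiently large $C_0$ therefore closes the induction (31).

*Step 4: the number of steps.* If $|d^j|\ge1$, then $t_j\le\theta_j$. For large $M$, (27) and (28) give

$$V_{j+1}-V_j\ge\theta_j(\theta_j/4-4/a_j)\ge0.$$

If $|d^j|<1$, test the Newton equation against $d'=(x^j-x^*,-w_jG(x^j))$, for which $\eta=0$. By (24), (29), and (33),

$$f(x^j)-f^*=-D^2\widetilde p_\sigma[d^j,d']\le\mu_j\|x^j-x^*\|_{x^j}\le C\mu_jKL_j^{3/2}.$$

Both $\chi$ and $\chi'$ are at most $C\exp(-y^{-1/2})$ on $(0,2)$. Hence $\Delta_j\le CM^2L_j^{3/2}\exp(-y_j^{-1/2})$, and so $y_j^{-1/2}\le C(L_j+\ln M)$.

Thus $y$, which starts at $1$, can decrease only at indices where this bound holds, and then by at most one half. It follows that, for all $j\le k$,

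$$y_j^{-1/2}\le C(L_k+\ln M),\qquad a_j\le CM(L_k+\ln M)^3. \tag{34}$$

By (28) and (33), $k+1\le C\sqrt{KM}(L_k+\ln M)^{11/4}$. As long as the error exceeds $\delta$, we have $L_k\le\ln(6\sigma/\delta)$. This proves the iteration bound.

Finally, (23), (28), and (32) give $t_j\ge\chi(y_j)/C$. Together with (34), this bounds the number of trials. □

If $G(x^0)=O(\nu)$, Theorem 4 gives $O(\nu\ln^{11/4}(\nu\sigma/\delta))$ iterations. This condition holds at the analytic center. By (20), it also holds for the barrier $B_1$ at the explicit point $u^0$.

The direction (26) is a perturbation of Dikin's affine scaling direction [16]. Short steps were used to make a primal-dual affine scaling method polynomial in [17]. The function $E$ is modeled on the Bregman distances used for Hessian gradient flows [18].

## 5. Newton Trajectories of Convex Exact Penalty Functions

The *Newton trajectory* of a convex function $p$ is the solution of $\dot z=-\nabla^2p(z)^{-1}\nabla p(z)$ in the region where $p$ is smooth and its Hessian is positive definite. It satisfies $\nabla p(z(t))=e^{-t}\nabla p(z^0)$. We show that exactness can force it to imitate the parametric simplex method. The example uses the Klee–Minty cube [19], in the spirit of the lower bounds for parametric programming [20] and affine scaling trajectories [21].

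For $n\ge2$, let $\mathcal C\subset\mathbb R^n$ be given by

$$0\le x_1\le1,\qquad x_{i-1}/3\le x_i\le1-x_{i-1}/3\quad(2\le i\le n),$$

and consider

$$\min\ x_{n+1}-\xi x_n\quad\text{s.t. } x\in\mathcal C\times[0,1]. \tag{35}$$

For $\xi\ge0$ the optimal value is $-\xi$.

Let $p$ be any closed convex function of $z=(x,u)$, where $u$ collects the additional variables. Assume that $p$ is exact for $\xi=0$: its minimum is $0$, attained precisely on $S=\mathcal C\times\{0\}\times\{0\}$. The corresponding function for (35) is $p^\xi=p-\xi x_n$. Put $r=(6^{1-n},\dots,6^{-1},-1)\in\mathbb R^n$. Norms are Euclidean unless indicated otherwise.

**Theorem 5.** *Suppose that the first $n$ components of $\nabla p(z^0)$ equal $\eta r$, with $\eta>0$, and put $\Gamma=\|\nabla p(z^0)\|/\eta$. Choose $\delta>0$ and $\xi$ such that*

$$p(z)\le\delta\ \Longrightarrow\ \operatorname{dist}(z,S)\le\frac{6^{-n}}{8\Gamma},\qquad\quad 0<\xi\le\frac{2^{-n-1}\delta}{\Gamma}. \tag{36}$$

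*If the Newton trajectory of $p^\xi$ from $z^0$ reaches a value below $-2\xi/3$, its coordinate $x_1$ has by then crossed $[1/4,3/4]$ at least $2^{n-2}$ times.*

*Proof.* With $\rho=e^{-t}$, the point $z(t)$ minimizes $p^\xi(z)-\rho\nabla p^\xi(z^0)^Tz=p(z)-l(z)$, where

$$l(z)=\rho\nabla p(z^0)^Tz+(1-\rho)\xi x_n.$$

On $S$ we have

$$l(z)=\rho\eta\Big(\sum_{i<n}6^{i-n}x_i+ax_n\Big),\qquad a=-1+\frac{(1-\rho)\xi}{\rho\eta}.$$

The number $a$ increases from $-1$ to infinity with $t$. Consider the sample values $a=-1+(2j-1)2^{-n}$, for $1\le j\le2^{n-1}$. At each of them, $\rho\eta\le2^n\xi$ and $\|l\|\le2\rho\eta\Gamma\le\delta$.

Suppose that $p(z)-l(z)\le-\max_Sl$. Let $\bar z$ be the projection of $z$ onto $S$, and put $D=\|z-\bar z\|$. Then

$$p(z)+\max_Sl-l(\bar z)\le\|l\|D. \tag{37}$$

If $D\ge1$, convexity and (36) would give $p(z)>\delta D$, contradicting (37). Hence $p(z)\le\delta$, and $D\le6^{-n}/(8\Gamma)$. In particular, $p-l$ has a minimizer, and every minimizer satisfies these bounds.

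Define $a_n=a$ and $a_{i-1}=1-2|a_i|$ for $2\le i\le n$. Each $a_i$ is an odd multiple of $2^{-i}$. Let $s_i$ be the slack of the upper constraint on $x_i$ if $a_i>0$, and of the lower constraint otherwise. All these slacks vanish at one vertex of $\mathcal C$. Comparing coefficients gives

$$\max_Sl-l(\bar z)=\rho\eta\sum_{i=1}^n6^{i-n}|a_i|\,s_i(\bar z).$$

Since $6^{i-n}|a_i|\ge3\cdot6^{-n}$, (37) implies $s_i(\bar z)\le1/12$ for every $i$. Thus $x_1>3/4$ if $a_1>0$, and $x_1<1/4$ if $a_1<0$. Also $a_n<0$, so $x_n<2/3$ and $p^\xi(z)>-2\xi/3$.

If $z,z'$ are minimizers for parameters $\rho>\rho'$, their optimality inequalities give

$$(1/\rho'-1/\rho)\left(p^\xi(z)-p^\xi(z')\right)\ge0.$$

The trajectory therefore cannot fall below $-2\xi/3$ before passing all the sample values.

Finally, divide $[-1,0]$ into $2^{n-2}$ equal intervals. On each of them, $a\mapsto a_1$ is affine and onto $[-1,1]$. Each contains two sample values, at which $a_1$ takes the values $1/2$ and $-1/2$. Each interval thus contributes a crossing. □

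We apply this to (6), with the logarithmic barrier of (35), $\nu=2n+2$, $N=10^6\nu$, and $\sigma=2N$. Let $x^0$ be the point with $\nabla B(x^0)=10^{-4}(r,0)$. The feasible set lies in the unit cube, so $\|\nabla B(x^0)\|_{x^0}^*\le10^{-4}\|r\|_1<5\cdot10^{-4}$. Hence Theorem 2 applies for $\xi\le1$.

Formula (7) gives $\Gamma=O(n^{3/2})$. By convexity, $B(x)-B(x^0)\ge-1$. Therefore $p(z)\le\delta\le1$ implies $x_{n+1}\le\delta$, $\varepsilon\le\delta^{1/2}$, and $\tau\le\delta^{1/6}$. Thus (36) can be met with $\xi=2^{-O(n)}$.

For this function and this initial point, Newton's method with unit steps reaches an error below $\xi/3$ in $O(n^{3/2})$ iterations. The Newton trajectory needs length at least $2^{n-3}$ to do so. The efficiency in Theorem 2 is therefore a property of the discrete iteration. We do not know whether a function as elementary as (6), with only one additional variable, can attain the same bound.
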